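\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\Vl}{V_{\mathrm{lower}}}
\newcommand{\Vu}{V_{\mathrm{upper}}}
\newcommand{\Var}{\operatorname{Var}}

\title{Dimension-Free Duality Gaps in Stochastic Control\\ via an Entropic Hardy Inequality}
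\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate value function yields an upper bound for a stochastic control problem through its feedback and a lower bound through a pathwise dual problem, as in [M. Lauri\`ere and J. Yang, \textit{arXiv:2604.08155}]. We ask which training loss controls the distance between the two bounds uniformly in the dimension. The difficulty is that the dual control sees the future of the noise. We prove that, for an arbitrary anticipating shift of Brownian motion, the relative entropy of the time-$t$ marginal, integrated against $\dd t/t$, is at most $28$ times the expected squared Cameron--Martin norm of the shift, in every dimension. We apply this to drift control with additive nondegenerate noise, assuming that the Hamiltonian grows quadratically around its minimizer and that the closed-loop drift is Lipschitz and within bounded distance of an affine map. The duality gap is then at most quadratic in the supremum of the Hamilton--Jacobi--Bellman residual, and almost linear in an exponential moment of the residual along the learned trajectories, with constants that do not involve the dimension. An example shows that neither a subexponential moment nor the deep BSDE loss can take the place of this moment.
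\end{abstract}

\section{Introduction}

Neural networks produce approximate solutions to stochastic control problems in dimensions where no reference solution is available. Duality gives a way to certify them. A feedback control bounds the optimal cost from above, and a martingale penalty bounds it from below~\cite{rogers,bss}. Lauri\`ere and Yang~\cite{ly} recently built a numerical method on this principle. They take the penalty from a trained network, describe the resulting pathwise problem by a stochastic partial differential equation, and solve it without a spatial grid.

Such a certificate is useful only when it is narrow. Consider the problem
\begin{equation}\label{eq:primal}
V=\inf_u \bE\left[\int_0^T r(X^u_t,u_t)\,\dd t+g(X^u_T)\right],\qquad
\dd X^u_t=b(X^u_t,u_t)\,\dd t+\dd W_t,\quad X^u_0=x_0\in\R^d .
\end{equation}
Let $h$ be an approximate value function with $h(T,\cdot)=g$. Let $\Vu$ be the cost of the feedback induced by $h$, and let
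\begin{equation}\label{eq:dual}
\Vl=\bE\left[\inf_u\left\{\int_0^T r(X^u_t,u_t)\,\dd t+g(X^u_T)-M^u_T\right\}\right],\qquad
M^u_T=\int_0^T\nabla_xh(t,X^u_t)^\top\dd W_t .
\end{equation}
This paper addresses the following question: \emph{which error of $h$, measured on simulated trajectories, forces the gap $\gap=\Vu-\Vl$ to be small, uniformly in $d$?}

For adapted controls, questions of this kind are settled by Girsanov's theorem, which shows that a control of moderate energy rarely visits regions that the simulations miss. The minimizer in~\eqref{eq:dual} knows the whole Brownian path, and Girsanov's theorem does not apply to it. With energy bounded independently of $d$, it can place the state on a lattice at a prescribed time. The law of the state at that time is then singular. We show that this cannot happen on average over time.

\vskip 2pt
\noindent\textbf{Related works.}
Continuous-time versions of the dual~\eqref{eq:dual} were established in~\cite{dfg,hlr} and recently extended to controlled diffusion and to random coefficients in~\cite{bdf,bddf}. Let $R$ denote the residual of $h$ in the Hamilton--Jacobi--Bellman (HJB) equation. The pointwise estimates in~\cite{dfg,bdf} give $\gap\le 2T\|R\|_\infty$. This bound is of first order and involves the residual on the whole space. Error estimates in terms of simulated losses are known for primal quantities~\cite{hanlong,hebner}, and residual bounds based on an auxiliary adapted control problem are studied in~\cite{uvm}. These works do not bound the loss of accuracy caused by the anticipating minimizer.

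On the probabilistic side, Talagrand's inequality bounds the cost of transporting Wiener measure by a relative entropy~\cite{talagrand,fu}. For adapted shifts there is a converse, which bounds the entropy by the energy; see~\cite{lehec}. For anticipating shifts this converse is false. Davie~\cite[Proposition 2.1]{davie} proved that a \emph{fixed} shift of size $\rho$ changes a bounded additive functional of Brownian motion by $O(\rho)$, with an absolute constant. The uniform versions that we know of~\cite{davie,shaposhnikov,all} rely on covering arguments, whose constants depend on $d$.

\vskip 2pt
\noindent\textbf{Main contributions.}
The first contribution is the inequality
\begin{equation}\label{eq:intro-hardy}
\int_0^T D(W_t+k_t\,\|\,W_t)\,\frac{\dd t}{t}\le 28\,\bE\int_0^T|\dot k_t|^2\,\dd t ,
\end{equation}
where $D$ is the relative entropy of the laws and $k$ is \emph{any} random absolutely continuous path with $k_0=0$ (see Theorem~\ref{thm:hardy}). For deterministic $k$, it is Hardy's inequality up to the constant. It implies that Davie's estimate for bounded continuous functions keeps an absolute constant when a supremum over a whole Cameron--Martin ball is placed inside the expectation (see Corollary~\ref{cor:davie}). To our knowledge, both statements are new.

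The second contribution is an answer to the question above. Suppose that the Hamiltonian grows quadratically around its minimizer, and that the drift of the closed-loop process $\hat X$ is Lipschitz and within bounded distance of an affine map. Then, for every $\alpha\in(0,1)$,
\[
\gap\le C\|R\|_\infty^2\quad\text{and}\quad \gap\le C_\alpha(\ell^\alpha+\ell),\qquad\text{where }\ \ell=\frac1T\,\bE\int_0^T\big(\cosh(\kappa R(t,\hat X_t))-1\big)\,\dd t .
\]
The constants $C$, $C_\alpha$ and $\kappa$ depend on $T$ and on the constants in these hypotheses, but not on $d$ or on the regularity of $R$ (see Theorem~\ref{thm:gap}). For bounded perturbations of linear quadratic problems, with bounded $R$ and bounded Hessian of $h$, the gap is at most a constant times the variance of the residual along $\hat X$ (see Theorem~\ref{thm:lq}).

Finally, we show that the exponential moment is needed. There are functions $h$ with bounded gradient and Hessian whose feedback is optimal up to $O(e^{-cd})$, whose deep BSDE loss~\cite{ehj} is $O(e^{-cd})$, and whose gap is at least $1$ (see Theorem~\ref{thm:example}). Without the quadratic growth condition, for bounded $b$ and $R$, the optimal dimension-free rate in the mean-square residual is logarithmic.

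\vskip 2pt
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} sets up the two bounds and reduces the gap to a variational problem over shifts. Section~\ref{sec:hardy} proves~\eqref{eq:intro-hardy} and its consequences. The estimates for the gap are in Section~\ref{sec:gap}, and the examples are in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} lists what remains open.

\section{Primal and dual bounds from an approximate value function}\label{sec:problem}

Let $W$ be a standard $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and let $U\subset\R^m$ be closed and non-empty. The infimum in~\eqref{eq:primal} is over progressively measurable $U$-valued controls with $\bE\int_0^T|u_t|^2\,\dd t<\infty$. A constant invertible diffusion matrix $\sigma$ is reduced to the identity by the change of variable $x\mapsto\sigma^{-1}x$. Vectors carry the Euclidean norm and matrices the operator norm. We write
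\[
H(t,x,u):=\langle\nabla_xh(t,x),b(x,u)\rangle+r(x,u).
\]
The first assumption is qualitative, and none of its constants enters the estimates.

\begin{assumption}\label{as:basic}
Assume that
\begin{enumerate}
\item $b,r,g$ are continuous and $b(\cdot,u)$ is Lipschitz uniformly in $u$. The function $b$ has at most linear growth, and $r,g$ have at most quadratic growth.
\item $h\in C^{1,2}([0,T]\times\R^d)$, $h(T,\cdot)=g$, and $\nabla_xh$ has at most linear growth.
\item $H(t,x,\cdot)$ has a Borel minimizer $\hat u(t,x)$ of at most linear growth. With $\hat b(t,x):=b(x,\hat u(t,x))$, the equation $\dd\hat X_t=\hat b(t,\hat X_t)\,\dd t+\dd W_t$, $\hat X_0=x_0$, has a unique strong solution.
\end{enumerate}
\end{assumption}

Strong solvability is automatic when $\hat b$ is Lipschitz in $x$ or bounded~\cite{veretennikov}. We let $\Vu$ be the cost of the control $\hat u(t,\hat X_t)$. The HJB residual and the excess Hamiltonian are
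\[
R(t,x):=\partial_th(t,x)+\tfrac12\Delta h(t,x)+\min_{u\in U}H(t,x,u),\qquad
\mathcal{E}(t,x,u):=H(t,x,u)-H(t,x,\hat u(t,x))\ge0 .
\]
The function $R$ is continuous, because the minimizer is locally bounded.

Since the noise is additive, $X^u$ is defined path by path for every $u\in\mathbb U:=L^2([0,T];U)$. As in~\cite{dfg}, we define the penalty pathwise through It\^o's formula:
\begin{equation}\label{eq:penalty}
M_T^u:=h(T,X^u_T)-h(0,x_0)-\int_0^T\Big(\partial_th+\tfrac12\Delta h+\langle\nabla_xh,b(\cdot,u_t)\rangle\Big)(t,X^u_t)\,\dd t .
\end{equation}
The infimum in~\eqref{eq:dual} is taken over $\mathbb U$. It is measurable, since the objective is continuous on this separable space. This is the inner optimization problem of~\cite{ly} with $z_\theta=\nabla_xh^\top$.

\begin{assumption}\label{as:quant}
There are constants $\lambda>0$ and $L,K\ge0$ such that, for all $(t,x,u)$,
\begin{enumerate}
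\item $\mathcal E(t,x,u)\ge\frac\lambda2|b(x,u)-\hat b(t,x)|^2$.
\item $\hat b(t,\cdot)$ is $L$-Lipschitz.
\item $|\hat b(t,x)-A(t)x-a(t)|\le K$ for some bounded measurable $A,a$ with $\|A(t)\|\le L$.
\end{enumerate}
\end{assumption}

Item 1 holds when $U$ is convex, $b$ is affine and uniformly Lipschitz in $u$, and $r$ is uniformly strongly convex in $u$. Item 3 holds when $b$ is bounded, as is assumed in~\cite{ly}.

Let $\bH$ be the Cameron--Martin space of absolutely continuous $k:[0,T]\to\R^d$ with $k_0=0$ and $\|k\|^2:=\int_0^T|\dot k_t|^2\,\dd t<\infty$. For a continuous $f:[0,T]\times\R^d\to\R$, a number $\beta>0$ and a continuous path $w$, define
\[
\Gamma^f_\beta(w):=\sup_{k\in\bH}\left\{\int_0^T\big(f(t,w_t+k_t)-f(t,w_t)\big)\,\dd t-\beta\|k\|^2\right\}\ge0 .
\]
Adding a function of $t$ to $f$ does not change $\Gamma_\beta^f$.

\begin{proposition}\label{prop:gap}
Under Assumption~\ref{as:basic}, $\Vl\le V\le\Vu$ and
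\begin{equation}\label{eq:gap-identity}
\gap=\bE\left[\sup_{u\in\mathbb U}\int_0^T\Big(R(t,\hat X_t)-R(t,X^u_t)-\mathcal E(t,X^u_t,u_t)\Big)\,\dd t\right].
\end{equation}
If items 1 and 2 of Assumption~\ref{as:quant} also hold, then
\begin{equation}\label{eq:gap-gamma}
\gap\le\bE\,\Gamma_\beta^{-R}(\hat X),\qquad \beta=\tfrac\lambda2e^{-2LT}.
\end{equation}
\end{proposition}

\begin{proof}
For an admissible control, \eqref{eq:penalty} is an It\^o integral with mean zero, which gives $\Vl\le V$. By~\eqref{eq:penalty}, the objective in~\eqref{eq:dual} equals $h(0,x_0)+\int_0^T(R(t,X_t^u)+\mathcal E(t,X^u_t,u_t))\,\dd t$. Taking $u_t=\hat u(t,\hat X_t)$ gives $\Vu=h(0,x_0)+\bE\int_0^TR(t,\hat X_t)\,\dd t$, and~\eqref{eq:gap-identity} follows.

Fix $u\in\mathbb U$, and set $k=X^u-\hat X$ and $\epsilon_t=b(X^u_t,u_t)-\hat b(t,X^u_t)$. Then $|\dot k_t|\le L|k_t|+|\epsilon_t|$, so $|k_t|\le\int_0^te^{L(t-s)}|\epsilon_s|\,\dd s$. Young's convolution inequality gives $L\|k\|_{L^2}\le(e^{LT}-1)\|\epsilon\|_{L^2}$, and hence
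\begin{equation}\label{eq:gronwall}
\|k\|\le e^{LT}\|\epsilon\|_{L^2}.
\end{equation}
By item 1, $\int_0^T\mathcal E\,\dd t\ge\frac\lambda2\|\epsilon\|_{L^2}^2\ge\beta\|k\|^2$. This proves~\eqref{eq:gap-gamma}.
\end{proof}

\section{An entropic Hardy inequality for anticipating shifts}\label{sec:hardy}

In this section, $D(X\|Y)$ is the relative entropy of the law of $X$ with respect to the law of $Y$, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. We write $P_sf(x)=\bE f(x+\sqrt sN)$ with $N\sim\mathcal N(0,I_d)$. We will use the Gibbs inequality
\begin{equation}\label{eq:gibbs}
\bE F(X)\le D(X\|Y)+\log\bE e^{F(Y)} .
\end{equation}

\subsection{Three lemmas}

The first two lemmas are known Gaussian inequalities, put in the form that we need.

\begin{lemma}[Reverse hypercontractivity]\label{lem:borell}
For bounded measurable $f:\R^d\to\R$ and $\eta>0$,
\[
2\log P_{2\eta}e^{f/2}\le P_\eta\log P_\eta e^f .
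\]
\end{lemma}

\begin{proof}
Let $T_\varrho\varphi(z)=\bE\varphi(\varrho z+\sqrt{1-\varrho^2}N)$. Borell's inequality~\cite{borell} states that $\|T_\varrho\varphi\|_q\ge\|\varphi\|_p$ for $\varphi>0$, $q\le p<1$ and $\varrho^2\le(1-p)/(1-q)$. The norms refer to the standard Gaussian measure, and $\|\varphi\|_0=\exp\bE\log\varphi(N)$. Take $q=0$, $p=\varrho^2=\frac12$ and $\varphi(z)=e^{f(x+\sqrt{2\eta}\,z)}$.
\end{proof}

\begin{lemma}[Decoupling, see~\cite{kls}]\label{lem:decouple}
Let $G$ be a continuous centered stationary Gaussian process in $\R^d$ with independent coordinates, each of covariance $c\ge0$. Assume that $c$ is continuous and exponentially decaying, with $c(0)>0$, and put $p=\int_\R c/c(0)$. For a compact interval $\cI$ and a bounded continuous $\phi$,
\[
\log\bE\exp\int_\cI\phi(\tau,G_\tau)\,\dd\tau\le\frac1p\int_\cI\log\bE e^{p\phi(\tau,G_\tau)}\,\dd\tau .
\]
\end{lemma}

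\begin{proof}
We use~\cite[Theorem 1(i)]{cdp}: if a centered Gaussian vector $(X_1,\dots,X_n)$ has covariance at most $q$ times its block diagonal part, then $\bE\prod_i\varphi_i(X_i)\le\prod_i(\bE\varphi_i(X_i)^q)^{1/q}$ for $\varphi_i\ge0$. Take $X_i=G_{\tau_i}$ on a grid of mesh $\delta$. Bounding row sums shows that the hypothesis holds with $q=\sum_{i\in\mathbb Z}c(i\delta)/c(0)$. Choose $\varphi_i=e^{\delta\phi(\tau_i,\cdot)}$ and let $\delta\to0$, so that $\delta q\to p$.
\end{proof}

The third lemma says that a shift has a single information budget, which all noise levels must share. The argument is modeled on the converse for the Gaussian broadcast channel~\cite{bergmans}. It uses a special case of the concavity of mutual information in the signal-to-noise ratio~\cite{gsv}.

\begin{lemma}\label{lem:budget}
Let $k$ be an $\bH$-valued random variable with finitely many values. Let $G^0,\dots,G^{n-1}$ be random elements of Polish spaces, and let $W'$ be a Brownian motion independent of $(k,G^0,\dots,G^{n-1})$. Put $\eta_j=2^{-j-1}$ and $\cU_j=(G^0,\dots,G^{j-1})$. Then
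\[
\sum_{j=0}^{n-1}\eta_{j+1}\,I\big(G^j;\,k+\sqrt{\eta_{j+1}}\,W'\,\big|\,\cU_j\big)\le\frac12\bE\|k\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\iota_j(\eta)=I(k;k+\sqrt\eta\,W'\mid\cU_j)$, which is finite. Given $k$, the observation $k+\sqrt\eta\,W'$ is independent of all the $G^i$. The chain rule therefore gives
\[
I(G^j;k+\sqrt\eta\,W'\mid\cU_j)=\iota_j(\eta)-\iota_{j+1}(\eta).
\]
Two observations of $k$ with independent noises of level $\eta$ carry at most twice the information of one, and their average is an observation at level $\eta/2$. Hence $\iota_{j+1}(\eta/2)\le2\iota_{j+1}(\eta)$. It follows that the $j$-th term of the sum is at most
\[
\eta_{j+1}\iota_j(\eta_{j+1})-\eta_{j+2}\iota_{j+1}(\eta_{j+2}).
\]
These terms telescope, so the sum is at most $\eta_1\iota_0(\eta_1)$. Mutual information is bounded by the mean relative entropy of the conditional law of the output with respect to any fixed law. Choosing the law of $\sqrt{\eta_1}\,W'$ and using the Cameron--Martin theorem, we get $\iota_0(\eta_1)\le\bE\|k\|^2/(2\eta_1)$.
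\end{proof}

\subsection{The inequality}

\begin{theorem}[Entropic Hardy inequality]\label{thm:hardy}
Let $W$ be a standard $d$-dimensional Brownian motion, and let $k$ be any $\bH$-valued random variable on the same probability space. Then
\begin{equation}\label{eq:hardy}
\int_0^TD(W_t+k_t\,\|\,W_t)\,\frac{\dd t}t\le28\,\bE\|k\|^2 .
\end{equation}
\end{theorem}

The proof splits $W$ into independent scales. At each stage we keep the coarse scales of $W$ and replace the fine ones by independent noise. Half of that noise is added to $k$, which limits what $k$ reveals about the next scale. The other half smooths the test function.

\begin{proof}
{\bf Step 1.} We pass to logarithmic time and to a functional form. Assume that $\bE\|k\|^2<\infty$. Fix a compact interval $\cI\subset(-\infty,\log T]$ and set
\[
\xi_\tau=e^{-\tau/2}W_{e^\tau},\qquad y_\tau=e^{-\tau/2}k_{e^\tau}.
\]
Each $\xi_\tau$ is standard Gaussian. It suffices to prove that, for every bounded Lipschitz $f:\cI\times\R^d\to\R$,
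\begin{equation}\label{eq:functional}
\bE\int_\cI f(\tau,\xi_\tau+y_\tau)\,\dd\tau\le\int_\cI\log\bE e^{f(\tau,\xi_\tau)}\,\dd\tau+28\,\bE\|k\|^2 .
\end{equation}
Indeed, by Jensen's inequality and the Donsker--Varadhan formula on $\cI\times\R^d$, with $\tau$ uniformly distributed, \eqref{eq:functional} implies $\int_\cI D(\xi_\tau+y_\tau\|\xi_\tau)\,\dd\tau\le28\,\bE\|k\|^2$. Letting $\cI$ increase gives~\eqref{eq:hardy}. Both sides of~\eqref{eq:functional} are continuous in $k\in L^2(\Omega;\bH)$, so we may assume that $k$ takes finitely many values.

{\bf Step 2.} We decompose $\xi$ by a Pauli--Villars decomposition of its covariance. The function $c_s(\tau)=se^{-|\tau|/(2s)}$ has Fourier transform $(\omega^2+(2s)^{-2})^{-1}$. Both $c_s$ and its transform increase with $s$, and each coordinate of $\xi$ has covariance $c_1$. Let $s_j=2^{-j}$ and $\eta_j=s_j/2$. Then $c_{s_j}-c_{s_{j+1}}$ is a nonnegative Lipschitz covariance function. Its value at zero is $2\eta_{j+1}$ and its integral is $4(s_j^2-s_{j+1}^2)=48\eta_{j+1}^2$. The exponent in Lemma~\ref{lem:decouple} is therefore
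\[
p_j=24\eta_{j+1}.
\]
Fix $n$. On an extension of the probability space, we can write
\[
\xi=G^0+\dots+G^{n-1}+\zeta\quad\text{on }\cI,
\]
where the terms are independent continuous centered Gaussian processes with independent coordinates, $G^j$ has covariance $c_{s_j}-c_{s_{j+1}}$, and $\zeta$ has covariance $c_{s_n}$. To do so, sample the terms from their conditional law given their sum.

Let $W'$ be a Brownian motion independent of everything so far, and put $\xi'_\tau=e^{-\tau/2}W'_{e^\tau}$. With $P_s$ acting on the space variable, define
\[
\Sigma^j=\sum_{i<j}G^i,\qquad Y^j=y+\sqrt{\eta_j}\,\xi',\qquad f_j=\log P_{\eta_j}e^f,\qquad
E_j=\bE\int_\cI f_j(\tau,\Sigma^j_\tau+Y^j_\tau)\,\dd\tau .
\]
Note that $Y^j$ is a function of $k+\sqrt{\eta_j}\,W'$.

{\bf Step 3.} We claim that, for $0\le j<n$,
\begin{equation}\label{eq:one-step}
E_{j+1}\le E_j+48\eta_{j+1}\,I_j^*,\qquad I_j^*:=I\big(G^j;k+\sqrt{\eta_{j+1}}\,W'\,\big|\,\cU_j\big).
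\end{equation}
Since $G^j$ is independent of $\cU_j$, the number $I_j^*$ is the mean relative entropy of the law of $G^j$ given $(\cU_j,k+\sqrt{\eta_{j+1}}\,W')$ with respect to its unconditional law. This conditioning fixes the path $z=\Sigma^j+Y^{j+1}$. Apply~\eqref{eq:gibbs} conditionally to
\[
F(G)=\frac1{2p_j}\int_\cI f_{j+1}(\tau,z_\tau+G_\tau)\,\dd\tau ,
\]
and bound the exponential moment by Lemma~\ref{lem:decouple}. Since $G^j_\tau\sim\mathcal N(0,2\eta_{j+1}I_d)$, we obtain
\[
E_{j+1}\le2p_jI_j^*+\bE\int_\cI2\log\big(P_{2\eta_{j+1}}e^{f_{j+1}/2}\big)(\tau,\Sigma^j_\tau+Y^{j+1}_\tau)\,\dd\tau .
\]
Lemma~\ref{lem:borell} and the identity $\eta_j=2\eta_{j+1}$ give
\[
2\log P_{2\eta_{j+1}}e^{f_{j+1}/2}\le P_{\eta_{j+1}}\log P_{\eta_{j+1}}e^{f_{j+1}}=P_{\eta_{j+1}}f_j .
\]
Finally, $\xi'_\tau$ is standard Gaussian and independent of $(\Sigma^j_\tau,y_\tau)$, so
\[
\bE\,P_{\eta_{j+1}}f_j(\tau,\Sigma^j_\tau+Y^{j+1}_\tau)=\bE\,P_{\eta_j}f_j(\tau,\Sigma^j_\tau+y_\tau)=\bE f_j(\tau,\Sigma^j_\tau+Y^j_\tau).
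\]
This proves~\eqref{eq:one-step}. Summing over $j$ and using Lemma~\ref{lem:budget} yields
\begin{equation}\label{eq:sum}
E_n\le E_0+24\,\bE\|k\|^2 .
\end{equation}

{\bf Step 4.} It remains to identify the two ends. The relative entropy of $\mathcal N(x,\frac12I_d)$ with respect to $\mathcal N(0,\frac12I_d)$ is $|x|^2$. Hence~\eqref{eq:gibbs} gives
\[
P_{1/2}f_0(\tau,x)\le|x|^2+\log P_{1/2}e^{f_0}(\tau,0)=|x|^2+\log\bE e^{f(\tau,\xi_\tau)} .
\]
By the classical Hardy inequality, $\int_\cI|y_\tau|^2\,\dd\tau\le\int_0^T|k_t|^2t^{-2}\,\dd t\le4\|k\|^2$. Thus
\[
E_0\le\int_\cI\log\bE e^{f(\tau,\xi_\tau)}\,\dd\tau+4\,\bE\|k\|^2 .
\]
As $n\to\infty$, we have $f_n\to f$ uniformly and $\bE|\Sigma^n_\tau+Y^n_\tau-\xi_\tau-y_\tau|^2=d(s_n+\eta_n)\to0$. So $E_n$ tends to the left-hand side of~\eqref{eq:functional}, and~\eqref{eq:sum} completes the proof.
\end{proof}

\begin{remark}
For deterministic $k$, the integrand in~\eqref{eq:hardy} is $|k_t|^2/(2t^2)$, so the best constant is at least $2$. No bound holds at a fixed time, as the lattice shift in Section~\ref{sec:examples} shows. Chaining of mutual information appears in~\cite{aav}, and reverse hypercontractivity was used for information-theoretic converses in~\cite{lvv}.
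\end{remark}

\subsection{Two consequences}

Let $Z$ be the Gaussian process given by
\begin{equation}\label{eq:Z}
\dd Z_t=(A(t)Z_t+a(t))\,\dd t+\dd W_t,\qquad Z_0=x_0,
\end{equation}
where $A,a$ are bounded and measurable and $\|A(t)\|\le L$. Put $\theta=(1+LT)^{-1}$ and $\Psi(x)=\cosh x-1$.

\begin{corollary}\label{cor:gamma}
For continuous $f$, $\beta>0$ and $\kappa\ge28T/(\beta\theta^2)$,
\[
\bE\,\Gamma^f_\beta(Z)\le\frac2\kappa\,\bE\int_0^T\Psi(\kappa f(t,Z_t))\,\dd t .
\]
\end{corollary}

\begin{proof}
We may assume that the right-hand side is finite. First let $Z=W$ and $\theta=1$. By separability, $\Gamma^f_\beta$ is an increasing limit of maxima over finite subsets of $\bH$ containing $0$. Let $k$ be a measurable maximizer over one such subset. By~\eqref{eq:gibbs} and $\log x\le x-1$,
\[
\kappa\,\bE f(t,W_t+k_t)\le D(W_t+k_t\|W_t)+\bE e^{\kappa f(t,W_t)}-1 .
\]
The same bound holds for $f^+$, which justifies integrating in $t$. By Theorem~\ref{thm:hardy}, the entropy terms integrate to at most $28T\,\bE\|k\|^2\le\kappa\beta\,\bE\|k\|^2$. The claim follows from $e^x-1-x\le2\Psi(x)$ and monotone convergence.

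In general, $Z-\bE Z=\mathcal SW$, where $\mathcal S$ is the inverse of the linear map $w\mapsto w-\int_0^\cdot A(s)w_s\,\dd s$. This map has norm at most $1/\theta$ on $\bH$. So, for every continuous linear functional $\varphi$ of the path,
\[
\Var\varphi(Z)=\sup_{\|k\|\le1}\varphi(\mathcal Sk)^2\ge\theta^2\sup_{\|k\|\le1}\varphi(k)^2=\Var\varphi(\theta W).
\]
The difference of the two covariance kernels is thus positive semidefinite and dominated by the kernel of $Z$. Hence
\begin{equation}\label{eq:factor}
Z\overset{\text{law}}{=}\theta W+Z'
\end{equation}
for a continuous Gaussian process $Z'$ independent of $W$. Conditionally on $Z'$, apply the first case to $f(t,Z'_t+\theta x)$ with weight $\beta\theta^2$.
\end{proof}

For $\rho>0$, let $\mathcal K_\rho$ be the set of absolutely continuous paths with $\sup_t|k_t|\le\rho\sqrt T$ and $\int_0^T|\dot k_t|^2\,\dd t\le\rho^2$. It contains the ball of radius $\rho$ in $\bH$, as well as the constant shifts of length at most $\rho\sqrt T$.

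\begin{corollary}[Uniform Davie estimate]\label{cor:davie}
There are absolute constants $c,C>0$ with the following property. If $f$ is continuous and $|f|\le1$, then
\[
S(\rho):=\sup_{k\in\mathcal K_\rho}\left|\int_0^T\big(f(t,W_t+k_t)-f(t,W_t)\big)\,\dd t\right|
\]
satisfies $\bP(S(\rho)\ge x\rho T)\le3e^{-cx^2}$ for all $x\ge0$. Moreover, for every bounded continuous $f$ and $\beta>0$,
\begin{equation}\label{eq:gamma-L2}
\|\Gamma^f_\beta(Z)\|_{L^2(\Omega)}\le\frac{CT^2}{\beta\theta^2}\|f\|_\infty^2 .
\end{equation}
\end{corollary}

\begin{proof}
{\bf Step 1.} Let $S_{s,t}$ be the same supremum with the integral taken over $[s,t]$. We show that
\begin{equation}\label{eq:conditional}
\bE[S_{s,t}\mid\cF_s]\le63\rho\sqrt{T(t-s)} .
\end{equation}
Condition on $\cF_s$, and split $(s,t]$ into the blocks $(s+\delta,s+2\delta]$ with $\delta=2^{-i}(t-s)$, $i\ge1$. On such a block, each $k\in\mathcal K_\rho$ agrees with a path that vanishes at time $s$, is linear on $[s,s+\delta]$, and has energy at most $2\rho^2T/\delta$.

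Choose a maximizer among finitely many such paths, as in the previous proof. Apply Theorem~\ref{thm:hardy} to the Brownian motion $W_{s+\cdot}-W_s$, and let $D_v$ be the entropy at time $v$. By the inequalities of Pinsker and Cauchy--Schwarz, the expected supremum on the block, without the absolute value, is at most
\[
\int_\delta^{2\delta}\sqrt{2D_v}\,\dd v\le\Big(3\delta^2\cdot28\cdot\frac{2\rho^2T}\delta\Big)^{1/2}\le13\rho\sqrt{T\delta}.
\]
The suprema for $f$ and $-f$ are both nonnegative, so the absolute value costs a factor $2$. Summing over $i$ gives~\eqref{eq:conditional}.

{\bf Step 2.} We use the John--Nirenberg inequality, following the approach of L\^e~\cite{le} to Davie's estimate. The process $S_t:=S_{0,t}$ is adapted and Lipschitz, and $|S_t-S_s|\le S_{s,t}$. Fix $s<t$ and let $m$ be the right-hand side of~\eqref{eq:conditional}. Approximation by discrete stopping times gives $\bE[|S_t-S_\tau|\mid\cF_\tau]\le m$ for every stopping time $\tau\in[s,t]$. The continuous martingale $N_v=\bE[S_t\mid\cF_v]$, $v\in[s,t]$, therefore has $\mathrm{BMO}_1$ norm at most $2m$, and $|N_s-S_s|\le m$.

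A continuous martingale with $\mathrm{BMO}_1$ norm $\epsilon<\frac14$ has increments whose absolute values have conditional exponential moment at most $(1-4\epsilon)^{-1}$; see~\cite[Theorem 2.1]{kazamaki}. Hence, for $0<\gamma\le1/(16m)$,
\[
\bE\big[e^{\gamma|S_t-S_s|}\mid\cF_s\big]\le2e^{1/16}\le3 .
\]
Given any $\gamma>0$, cut $[0,T]$ into $\lceil(1008\gamma\rho T)^2\rceil$ equal intervals and iterate. This gives $\bE e^{\gamma S(\rho)}\le3e^{C\gamma^2\rho^2T^2}$, and the tail bound follows from Markov's inequality.

{\bf Step 3.} By~\eqref{eq:factor}, it suffices to prove~\eqref{eq:gamma-L2} for $Z=W$ and $\theta=1$. Let $\varepsilon=\|f\|_\infty>0$, define $S$ using $f/\varepsilon$, and put $\rho_i=2^i\varepsilon T/\beta$. Then
\[
\Gamma^f_\beta(W)\le\varepsilon S(\rho_0)+\sum_{i\ge0}\big(\varepsilon S(\rho_{i+1})-\beta\rho_i^2\big)^+ .
\]
We have $\|S(\rho)\|_{L^6}\le C\rho T$ by Step 2. Since $(x-y)^+\le x^3/y^2$ for $x\ge0$ and $y>0$, the $i$-th term has $L^2$ norm at most $C2^{-i}\varepsilon^2T^2/\beta$. The first term has $L^2$ norm at most $C\varepsilon^2T^2/\beta$, and summing proves~\eqref{eq:gamma-L2}.
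\end{proof}

\section{Dimension-free estimates for the duality gap}\label{sec:gap}

We now return to the control problem. Below, $\mu$ is the law of $\hat X$ and $\nu$ is the law of a process $Z$ of the form~\eqref{eq:Z}. If the two drifts differ by at most $K$, Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\Big\|\frac{\dd\mu}{\dd\nu}\Big\|_{L^q(\nu)}\le e^{(q-1)K^2T/2},\qquad
\Big\|\frac{\dd\nu}{\dd\mu}\Big\|_{L^q(\mu)}\le e^{(q-1)K^2T/2},\qquad q>1 .
\end{equation}

\subsection{General drift control}

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{as:basic} and~\ref{as:quant} hold.
\begin{enumerate}
\item With an absolute constant $C$,
\[
\gap\le C\lambda^{-1}T^2(1+LT)^2e^{2LT+K^2T/2}\,\|R\|_\infty^2 .
\]
\item Let $\kappa=224\lambda^{-1}T(1+LT)^2e^{2LT}$ and $\ell=\frac1T\bE\int_0^T\Psi(\kappa R(t,\hat X_t))\,\dd t$. For every $\alpha\in(0,1)$, there is a constant $C_\alpha$ depending only on $\alpha,\lambda,L,K,T$ such that
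\[
\gap\le C_\alpha(\ell^\alpha+\ell).
\]
\end{enumerate}
Both bounds remain true if a continuous function of $t$ is subtracted from $R$.
\end{theorem}

\begin{proof}
Let $Z$ solve~\eqref{eq:Z} with the coefficients from Assumption~\ref{as:quant} and the same $W$ as $\hat X$. Take $\beta$ as in~\eqref{eq:gap-gamma} and put $f=-R$. The first bound follows from~\eqref{eq:gap-gamma}, \eqref{eq:girsanov} with $q=2$, the Cauchy--Schwarz inequality, and~\eqref{eq:gamma-L2}. We turn to the second.

{\bf Step 1.} We first control the large values of $\Gamma_\beta^f(\hat X)$. The path $k^0=\hat X-Z$ satisfies $|\dot k^0_t|\le L|k^0_t|+K$. As in~\eqref{eq:gronwall}, $\|k^0\|^2\le e^{2LT}K^2T$. Write $F(w)=\int_0^Tf(t,w_t)\,\dd t$. For any $k\in\bH$,
\begin{align*}
F(\hat X+k)-F(\hat X)&=\big[F(Z+k^0+k)-F(Z)\big]+\big[F(Z)-F(Z+k^0)\big]\\
&\le\Gamma^f_{\beta/2}(Z)+\Gamma^{-f}_{\beta/2}(Z)+\beta\|k\|^2+\tfrac32\beta\|k^0\|^2 .
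\end{align*}
With $K_0=\frac32\beta e^{2LT}K^2T$, this gives
\begin{equation}\label{eq:truncate}
\Gamma^f_\beta(\hat X)\le\min\{\Gamma^f_\beta(\hat X),K_0\}+\Gamma^f_{\beta/2}(Z)+\Gamma^{-f}_{\beta/2}(Z).
\end{equation}

{\bf Step 2.} Let $\ell_0=\frac1T\bE\int_0^T\Psi(\frac\kappa2R(t,Z_t))\,\dd t$. Since $\kappa/2=28T/(\theta^2\beta/2)$, Corollary~\ref{cor:gamma} gives $\bE\,\Gamma^{\pm f}_{\beta/2}(Z)\le4T\ell_0/\kappa$. Fix $p\in(1,2]$ with $p^{-2}\ge\alpha$. H\"older's inequality, \eqref{eq:girsanov} and $\Gamma^f_\beta\le\Gamma^f_{\beta/2}$ yield
\[
\bE\min\{\Gamma^f_\beta(\hat X),K_0\}\le C_p\big(K_0^{p-1}\,\bE\,\Gamma^f_\beta(Z)\big)^{1/p}\le C_p\,\ell_0^{1/p},
\]
where $C_p$ denotes constants depending only on $p,\lambda,L,K,T$. By~\eqref{eq:gap-gamma} and~\eqref{eq:truncate}, $\gap\le C_p(\ell_0^{1/p}+\ell_0)$.

{\bf Step 3.} We have $\Psi(x)^p\le\Psi(x)+\Psi(x)^2\le\Psi(2x)$. Another application of H\"older's inequality and~\eqref{eq:girsanov} gives $\ell_0\le C_p\ell^{1/p}$. Thus $\gap\le C_p(\ell^{1/p^2}+\ell^{1/p})\le2C_p(\ell^\alpha+\ell)$. The last assertion holds because $\Gamma_\beta^{-R}$ ignores functions of $t$.
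\end{proof}

\begin{remark}
If $|R|\le B$, the inequality $\Psi(x)\le\frac12x^2e^{|x|}$ bounds $\ell$ by a constant times the mean-square residual
\[
\ell_2:=\frac1T\,\bE\int_0^TR(t,\hat X_t)^2\,\dd t .
\]
Both $\ell$ and $\ell_2$ are averages over ordinary closed-loop trajectories. They require no anticipating control.
\end{remark}

\subsection{Quadratic control costs}

For quadratic control costs and bounded residuals, the exponent $\alpha=1$ is reached, and item 3 of Assumption~\ref{as:quant} is not needed. After a linear change of variables, the linear quadratic and Ornstein--Uhlenbeck examples of~\cite{ly} have dynamics and costs of the following form.

\begin{theorem}\label{thm:lq}
Let Assumption~\ref{as:basic} hold with $U=\R^d$ and
\[
b(x,u)=Ax+u,\qquad r(x,u)=\tfrac12|u|^2+q_0(x)+q_1(x),\qquad g=g_0+g_1 ,
\]
where $q_0,g_0$ are convex polynomials of degree at most two. Assume that $A$ and the spatial Hessians of $q_0,g_0,h$ have norm at most $L$, and that $|q_1|,|g_1|,|R|\le B$. Then, with $C$ depending only on $L,B,T$,
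\[
\gap\le C\int_0^T\Var R(t,\hat X_t)\,\dd t .
\]
\end{theorem}

\begin{proof}
Here $\hat u=-\nabla_xh$, so~\eqref{eq:gap-gamma} holds with $\lambda=1$ and with $2L$ in place of $L$. Let $\pi$ be the law of the uncontrolled process. Girsanov's theorem for drifts of linear growth and It\^o's formula give
\[
\frac{\dd\mu}{\dd\pi}(w)=\exp\Big(h(0,x_0)-g(w_T)+\int_0^T(R-q_0-q_1)(t,w_t)\,\dd t\Big).
\]
Let $h_0$ be the value function of the problem with $q_1=g_1=0$, and let $\nu$ be the law of its optimal trajectory. The function $h_0$ is convex and quadratic in $x$. Comparison with the zero control bounds its Hessian by $L(1+T)e^{2LT}$. So $\nu$ is the law of a process of the form~\eqref{eq:Z}, with a matrix bounded in terms of $L$ and $T$.

The formula above also applies to $h_0$, whose residual vanishes. Therefore $\dd\mu/\dd\nu$ is proportional to $\exp(\int_0^T(R-q_1)\,\dd t-g_1)$, and lies between $e^{-2(2T+1)B}$ and $e^{2(2T+1)B}$. Put $f(t,x)=\bE R(t,\hat X_t)-R(t,x)$, so that $|f|\le2B$. By Corollary~\ref{cor:gamma},
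\[
\gap\le\int\Gamma_\beta^f\,\dd\mu\le C\int\Gamma_\beta^f\,\dd\nu\le C\,\bE\int_0^Tf(t,Z_t)^2\,\dd t\le C\,\bE\int_0^Tf(t,\hat X_t)^2\,\dd t .\qedhere
\]
\end{proof}

\subsection{Bounded drifts without quadratic growth}

Item 1 of Assumption~\ref{as:quant} excludes bang--bang problems. A dimension-free estimate still holds for them, at a slower rate.

\begin{theorem}\label{thm:bang}
Let Assumption~\ref{as:basic} hold with $|b|\le K$ and $|R|\le B$. If $0<\ell_2\le\frac12$, then
\[
\gap\le\frac C{\log(1/\ell_2)},
\]
with $C$ depending only on $K,B,T$.
\end{theorem}

\begin{proof}
Take $Z=x_0+W$, so that $\|X^u-Z\|^2\le K^2T$ for all $u$. For $\kappa>0$ and $\beta=28T/\kappa$, \eqref{eq:gap-identity} gives
\[
\gap\le\bE\int_0^T\big(|R(t,\hat X_t)|+|R(t,Z_t)|\big)\,\dd t+\bE\,\Gamma_\beta^{|R|}(Z)+\beta K^2T .
\]
By~\eqref{eq:girsanov} with $q=2$, we have $\bE\int_0^TR(t,Z_t)^2\,\dd t\le C\ell_2^{1/2}$. Corollary~\ref{cor:gamma} then yields
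\[
\gap\le C\big(\ell_2^{1/4}+\kappa e^{\kappa B}\ell_2^{1/2}+\kappa^{-1}\big).
\]
Choose $\kappa=\log(1/\ell_2)/(4B)$.
\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section, $T=1$, $x_0=0$, $b(x,u)=u$ and $g=0$. We consider two problems:
\[
\text{(Q)}\quad U=\R^d,\ \ r=\tfrac12|u|^2;\qquad\qquad\text{(B)}\quad U=\{|u|\le2\pi\},\ \ r=0 .
\]
In both, the value function and its gradient are identically zero.

\subsection{Optimality of the quadratic rate}

In problem (Q), take $h=\varepsilon\phi$ with $\phi\ne0$ smooth and compactly supported in $(0,1)\times\R^d$. As $\varepsilon\to0$, we have $\|R\|_\infty=O(\varepsilon)$, while
\[
\gap\ge\Vu-V=\frac{\varepsilon^2}2\,\bE\int_0^1|\nabla_x\phi(t,\hat X_t)|^2\,\dd t\ge c_\phi\,\varepsilon^2
\]
for some $c_\phi>0$, by~\eqref{eq:girsanov}. So the exponents in Theorem~\ref{thm:gap}(1) and Theorem~\ref{thm:lq} cannot be increased.

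\subsection{An error that only the dual control finds}

\begin{theorem}\label{thm:example}
There are absolute constants $C,c>0$ and, for all large $d$, smooth functions $h_d$ with $h_d(1,\cdot)=0$ and $|h_d|+|\nabla_xh_d|+\|\nabla_x^2h_d\|\le C$, such that the following holds.
\begin{enumerate}
\item In problem (Q) with $h=h_d$, Assumption~\ref{as:quant} holds with absolute constants, and $|R|\le Cd$. For $X\in\{W,\hat X\}$ and every $t$, we have $\bP((t,X_t)\in\operatorname{supp}h_d)\le Ce^{-cd}$. Nevertheless, $\Vl\le V-1$.
\item In problem (B) with $h=h_d/d$, we have $|R|\le C$, $\ell_2\le Ce^{-cd}$ and $\gap\ge1/d$. In particular, the rate in Theorem~\ref{thm:bang} is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1.} Let $\Theta(x)=\frac1d\sum_{i=1}^d\cos(\sqrt d\,x_i)$. Then $|\nabla\Theta|\le1$, $\|\nabla^2\Theta\|\le1$ and $\Delta\Theta=-d\Theta$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi(1)=1$. Fix a smooth $\chi:[0,1]\to[0,1]$ supported in $[\frac14,1)$ and equal to $1$ on $[\frac12,\frac34]$. Define
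\[
h_d(t,x)=12\,\chi(t)\,\psi(\Theta(x)).
\]
The bounds on $h_d$ are immediate, and they imply Assumption~\ref{as:quant} in problem (Q). The support of $h_d$ lies in $\mathcal O=\{t\ge\frac14,\ \Theta\ge\frac12\}$. For $|u|\le2\pi$, we have
\begin{equation}\label{eq:generator}
\Big|\partial_th_d+\tfrac12\Delta h_d+\langle u,\nabla_xh_d\rangle+6d\,\chi\,\Theta\,\psi'(\Theta)\Big|\le C\,\mathbf 1_{\mathcal O}.
\end{equation}
In particular, $|R|\le Cd\,\mathbf 1_{\mathcal O}$ in (Q), and $|R|\le C\,\mathbf 1_{\mathcal O}$ in (B).

For $t\ge\frac14$ and large $d$, $\Theta(W_t)$ is an average of $d$ independent variables in $[-1,1]$ with mean $e^{-dt/2}\le\frac14$. Hoeffding's inequality gives $\bP((t,W_t)\in\mathcal O)\le e^{-d/32}$. In both problems the closed-loop drift is bounded by an absolute constant, so~\eqref{eq:girsanov} gives $\bP((t,\hat X_t)\in\mathcal O)\le Ce^{-d/64}$.

{\bf Step 2.} We construct an anticipating control. Choose $y$ so that $W_{1/2}+y$ is a nearest point to $W_{1/2}$ in the lattice $2\pi d^{-1/2}\mathbb Z^d$. Then $|y|\le\pi$. Let $u_t=2y\,\mathbf 1_{[0,1/2]}(t)$, so that
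\[
X^u_t=W_t+\min(2t,1)\,y,\qquad|u_t|\le2\pi,\qquad\tfrac12\int_0^1|u_t|^2\,\dd t\le\pi^2 .
\]
Let $M^u_1$ be the penalty associated with $h_d$. Since $\Theta\psi'(\Theta)\ge0$, \eqref{eq:penalty} and~\eqref{eq:generator} imply
\begin{equation}\label{eq:penalty-example}
-M^u_1\le C\int_0^1\mathbf 1_{\mathcal O}(t,X^u_t)\,\dd t-6d\int_{1/2}^{3/4}\big(\Theta\psi'(\Theta)\big)(X^u_t)\,\dd t .
\end{equation}

{\bf Step 3.} The coordinates of $X^u_t$ are independent and identically distributed. Fix $t\in[\frac14,1]$ with $t\ne\frac12$. Given $W_{1/2}$, each coordinate is Gaussian with a positive variance that does not depend on $d$. Hence $\bE\cos(\sqrt d\,X^{u,i}_t)\to0$, and $\Theta(X^u_t)\to0$ in probability as $d\to\infty$. The first term in~\eqref{eq:penalty-example} therefore tends to $0$ in expectation.

For $t=\frac12+\frac sd$ with $s$ fixed, periodicity gives $\Theta(X^u_t)=\Theta(W_t-W_{1/2})$, which tends to $e^{-s/2}$ in probability. By Fatou's lemma,
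\[
\limsup_{d\to\infty}\bE[-M^u_1]\le-6\int_0^\infty e^{-s/2}\psi'(e^{-s/2})\,\dd s=-12 .
\]
In problem (Q), we conclude that $\limsup_d\Vl\le\pi^2-12<-2$. In problem (B), the penalty is $M_1^u/d$ and the control is free, so $\limsup_d d\,\Vl\le-12$. Both claims follow.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:example}(1), the usual measures of accuracy are all exponentially small. Indeed, $\Vu-V=\frac12\bE\int_0^1|\nabla_xh_d(t,\hat X_t)|^2\,\dd t\le Ce^{-cd}$. The deep BSDE loss, with initial value $0$ and $z=\nabla_xh_d$, is
\[
\bE\Big|\int_0^1\tfrac12|z(t,W_t)|^2\,\dd t+\int_0^1z(t,W_t)^\top\dd W_t\Big|^2\le Ce^{-cd}.
\]
If $\Phi\ge0$ is nondecreasing, with $\Phi(0)=0$ and $\Phi(x)\le e^{o(x)}$ as $x\to\infty$, then
\[
\bE\int_0^1\Phi(|R(t,\hat X_t)|)\,\dd t\le C\,\Phi(Cd)\,e^{-cd}\to0 .
\]
Thus $\Psi$ in Theorem~\ref{thm:gap}(2) cannot be replaced by any such $\Phi$.
\end{remark}

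\section{Conclusion}\label{sec:conclusion}

Knowledge of the future lets a controller make the law of the state singular at a given time. Theorem~\ref{thm:hardy} shows that the time-averaged entropy still obeys the bound known for adapted controls, up to an absolute constant. Under Assumptions~\ref{as:basic} and~\ref{as:quant}, an exponential moment of the HJB residual along the learned policy therefore controls the duality gap uniformly in the dimension. The deep BSDE loss does not.

The estimates have several restrictions. They concern constant nondegenerate diffusion matrices and penalties that are gradients of a function matching the terminal cost. Their constants are uniform over families of problems in which $1/\lambda$, $L$ and $K$ stay bounded, and these parameters may grow with $d$ in a particular model. They also concern the exact inner problem, so the errors due to the Karhunen--Lo\`eve truncation and to the inner solvers of~\cite{ly} are separate. We do not know whether $\alpha=1$ is allowed in Theorem~\ref{thm:gap}(2), or whether Theorem~\ref{thm:hardy} extends with a dimension-free constant to diffusions with an arbitrary Lipschitz drift. The best constant in~\eqref{eq:hardy} lies between $2$ and $28$.

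\begin{thebibliography}{99}

\bibitem{uvm} L.~A. Abbas-Turki, J.-F. Chassagneux, J.-P. Lemor, G.~Loeper, and S.~Sananes, \emph{A posteriori error bounds for the Uncertain Volatility Model}, arXiv:2610.06495 (2026).

\bibitem{all} L.~Anzeletti, K.~L\^e, and C.~Ling, \emph{Path-by-path uniqueness for stochastic differential equations under Krylov--R\"ockner condition}, arXiv:2304.06802 (2023).

\bibitem{aav} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, Adv. Neural Inf. Process. Syst., 31 (2018).

\bibitem{bddf} P.~Bank, J.~R. Dause, F.~de Feo, and P.~K. Friz, \emph{Duality for stochastic control with non-Markovian random coefficients}, arXiv:2609.05101 (2026).

\bibitem{bdf} P.~Bank and F.~de Feo, \emph{Duality methods in stochastic optimal control}, arXiv:2602.17823 (2026).

\bibitem{bergmans} P.~P. Bergmans, \emph{A simple converse for broadcast channels with additive white Gaussian noise}, IEEE Trans. Inform. Theory, 20 (1974), pp.~279--280.

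\bibitem{borell} C.~Borell, \emph{Positivity improving operators and hypercontractivity}, Math. Z., 180 (1982), pp.~225--234.

\bibitem{bss} D.~B. Brown, J.~E. Smith, and P.~Sun, \emph{Information relaxations and duality in stochastic dynamic programs}, Oper. Res., 58 (2010), pp.~785--801.

\bibitem{cdp} W.-K. Chen, N.~Dafnis, and G.~Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math., 280 (2015), pp.~643--689.

\bibitem{davie} A.~M. Davie, \emph{Uniqueness of solutions of stochastic differential equations}, Int. Math. Res. Not. (2007), rnm124.

\bibitem{dfg} J.~Diehl, P.~K. Friz, and P.~Gassiat, \emph{Stochastic control with rough paths}, Appl. Math. Optim., 75 (2017), pp.~285--315.

\bibitem{ehj} W.~E, J.~Han, and A.~Jentzen, \emph{Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations}, Commun. Math. Stat., 5 (2017), pp.~349--380.

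\bibitem{fu} D.~Feyel and A.~S. \"Ust\"unel, \emph{Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space}, Probab. Theory Related Fields, 128 (2004), pp.~347--385.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory, 51 (2005), pp.~1261--1282.

\bibitem{hanlong} J.~Han and J.~Long, \emph{Convergence of the deep BSDE method for coupled FBSDEs}, Probab. Uncertain. Quant. Risk, 5 (2020), article 5.

\bibitem{hebner} J.~Hebner, S.~N. Cohen, F.~de Feo, and J.~Sirignano, \emph{Deep Hilbert--Galerkin methods for partially observed stochastic control}, arXiv:2612.02035 (2026).

\bibitem{hlr} P.~Henry-Labord\`ere, C.~Litterer, and Z.~Ren, \emph{A dual algorithm for stochastic control problems: Applications to uncertain volatility models and CVA}, SIAM J. Financial Math., 7 (2016), pp.~159--182.

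\bibitem{kazamaki} N.~Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{kls} A.~Klein, L.~J. Landau, and D.~S. Shucker, \emph{Decoupling inequalities for stationary Gaussian processes}, Ann. Probab., 10 (1982), pp.~702--708.

\bibitem{ly} M.~Lauri\`ere and J.~Yang, \emph{Dual approaches to stochastic control via SPDEs and the pathwise Hopf formula}, arXiv:2604.08155 (2026).

\bibitem{le} K.~L\^e, \emph{Quantitative John--Nirenberg inequality for stochastic processes of bounded mean oscillation}, arXiv:2210.15736 (2022).

\bibitem{lehec} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat., 49 (2013), pp.~885--899.

\bibitem{lvv} J.~Liu, R.~van Handel, and S.~Verd\'u, \emph{Second-order converses via reverse hypercontractivity}, Math. Stat. Learn., 2 (2019), pp.~103--163.

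\bibitem{rogers} L.~C.~G. Rogers, \emph{Pathwise stochastic optimal control}, SIAM J. Control Optim., 46 (2007), pp.~1116--1132.

\bibitem{shaposhnikov} A.~Shaposhnikov, \emph{Some remarks on Davie's uniqueness theorem}, arXiv:1401.5455 (2014).

\bibitem{talagrand} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996), pp.~587--600.

\bibitem{veretennikov} A.~Yu. Veretennikov, \emph{On strong solutions and explicit formulas for solutions of stochastic integral equations}, Math. USSR-Sb., 39 (1981), pp.~387--403.

\end{thebibliography}
\end{document}
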